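# Exact Approximation Thresholds for Maximizing Agreements on Clustered Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum agreement on *clustered* samples, whose positive points lie in a ball and whose negative points lie outside a concentric ball $R$ times larger. Ben-David, Eiron and Long showed that on such samples it is NP-hard to approximate the best rectangle within $770/767-\epsilon$, and the best half-space within $418/415-\epsilon$. We determine how far these bounds can be improved. For their samples (Euclidean norm, $R=\sqrt2$), the threshold for rectangles is the golden ratio, and the threshold for half-spaces is an explicit Gaussian constant, about $1.904$. More generally, for every fixed $R>1$ and every $\ell_p$ norm ($p\ge1$ rational or infinite), we give the exact threshold for monomials, rectangles, half-spaces and Euclidean balls. Each NP-hardness bound is matched by a polynomial time algorithm, which for half-spaces and balls may be randomized.

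For half-spaces we also treat arbitrary norms. No norm and no fixed $R$ admit ratio $3/2$ unless P=NP, and the threshold is $2$ unless the norm embeds in $\ell_{3/4}$ with bounded distortion. Finally, unless P=NP, no polynomial time algorithm can tell whether rectangles or half-spaces fit a sample better, even if one class has agreement rate $1-\epsilon$ and the other $1/2+\epsilon$.

## 1 INTRODUCTION

In the maximum agreement problem for a class $\mathcal C$, we are given labeled examples and seek a member of $\mathcal C$ that classifies as many of them as possible correctly. One of the two constant hypotheses is always right on half of the sample, so ratio $2$ is trivial.

Ben-David, Eiron and Long [5] proved constant factor hardness for monomials, rectangles, balls and half-spaces. Bshouty and Burroughs [7] improved the constants. The optimal factor $2-\epsilon$ was reached by Feldman [9] for monomials, and by Feldman et al. [10] and Guruswami and Raghavendra [12] for half-spaces. Feldman, Guruswami, Raghavendra and Wu [11] then proved one theorem that covers all four classes.

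These results leave open the most distinctive part of [5]. Its hard samples are well clustered: a ball, with room to spare, separates the positive points from the negative ones. Corollaries 26–28 of [5] use this to show that data which is easy for one class can be hard for another. Can the constants in those corollaries also be raised to $2$? We know of no earlier improvement to them. Ashlagi et al. [3] study the same kind of promise in metric spaces, but from the viewpoint of sample complexity.

The answer depends on the shape of the cluster. The table gives the exact thresholds when the cluster is an $\ell_p$ ball and the gap is $R$.

| | $1\le p<2$ | $p=2$ | $2<p<\infty$ | $p=\infty$ |
|---|---|---|---|---|
| Monomials, rectangles | $1/q(R^p)$ | $1/q(R^2)$ | $1/q(R^p)$ | $1$ |
| Half-spaces | $1+\beta_p(R)$ | $1+\beta_2(R)$ | $2$ | $2$ |
| Euclidean balls | $1+\beta_p(R)$ | $1$ | $2$ | $2$ |

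Here $q(\kappa)\in(1/2,1)$ solves $q+q^\kappa=1$, and
$$\beta_p(R)=\min_{t>0}\frac{F_p(t/R)}{F_p(t)},$$
where $F_p$ is the symmetric $p$-stable distribution function. Thus the constant in Corollary 26 of [5] can be raised to $2$, while those in Corollaries 27 and 28 stop at about $1.904$ and $1.618$.

Footnote 3 of [5] asks whether good fit and low computational complexity go together in general. In the table they do, in a precise worst-case sense. Every entry is the reciprocal of the worst optimal agreement rate that a clustered sample can have. Doing better than that rate is NP-hard, even on samples that the class fits almost perfectly.

Our only source of NP-hardness is the theorem of [11], used as a black box. The work lies in finding the extremal clustered samples and the algorithms that match them. Several ideas have earlier sources.

- The half-space algorithm uses Indyk's stable projections [13], and the rectangle algorithm uses randomized rounding [14].
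- The optimality of stable projections is a finite analogue of a theorem of Bretagnolle, Dacunha-Castelle and Krivine [6] on positive definite functions of the $\ell_p$ norm.
- Hiding one large coordinate in noise, as we do for $p>2$, is familiar from sketching lower bounds [4].
- The result for general norms rests on a theorem of Andoni, Krauthgamer and Razenshteyn [2].
- The model selection result ends with Selman's argument for P-selective sets [15].

Section 2 gives definitions and Section 3 states the results. Section 4 contains the common reduction, and Sections 5 and 6 apply it and give the algorithms. Section 7 concerns model selection.

## 2 PRELIMINARIES

A *labeled distribution* $D$ on $\mathbf R^d\times\{0,1\}$ is given by the probability $\omega$ of label 1 and the distributions $\mu_1,\mu_0$ of positive and negative points. The *agreement rate* of a set $h$ is
$$\omega\mu_1(h)+(1-\omega)(1-\mu_0(h)),$$
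and $\mathrm{fit}_{\mathcal C}(D)$ is its supremum over $h\in\mathcal C$. The *advantage* of $\mathcal C$ is $\sup_{h\in\mathcal C}(\mu_1(h)-\mu_0(h))$. When $\omega=1/2$, the fit is $1/2$ plus half the advantage. A *sample* is a finite multiset of examples with rational points, identified with its uniform distribution.

We consider monomials over the Boolean cube (Mon), axis-aligned hyper-rectangles (Rect), half-spaces (Half) and closed Euclidean balls (Ball). Each class is taken to include the empty set and the whole space. We use the following elementary facts freely.

- Fixing some coordinates in a member of a class gives a member of the same class.
- On a finite set, open and closed half-spaces cut out the same subsets, and any half-space can be efficiently replaced by a ball.
- On $\{0,1\}^n$, rectangles are monomials, monomials are half-spaces, and balls are half-spaces.

A *norm* means a norm on finitely supported real sequences with $\|e_i\|\le1$ for all $i$. We regard $\mathbf R^n$ as the span of $e_1,\dots,e_n$.

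**Definition 1** *A sample is $R$-clustered in a norm if there are a point $c$ and a radius $r>0$ such that $\|x-c\|\le r$ for all positive points and $\|x-c\|\ge Rr$ for all negative points.*

Algorithms are not given $c$ or $r$. The norm, $R$ and $\epsilon$ are fixed, and the dimension is part of the input.

**Definition 2** *A class $\mathcal C$ has threshold $\rho>1$ on a family of samples if, for every $\epsilon>0$:*

1. *a polynomial time algorithm, possibly randomized, finds with high probability a member of $\mathcal C$ with agreement rate at least $1/\rho-\epsilon$ on every sample in the family; and*
2. *it is NP-hard to distinguish samples in the family with $\mathrm{fit}_{\mathcal C}\ge1-\epsilon$ from those with $\mathrm{fit}_{\mathcal C}\le1/\rho+\epsilon$.*

So every ratio above $\rho$ is achievable. No ratio below $\rho$ is achievable unless P=NP (or NP=RP, for randomized algorithms).

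For $0<p\le2$, let $\zeta$ satisfy $\mathbf E e^{it\zeta}=e^{-|t|^p}$, and let $F_p$ be its distribution function. The variable $\zeta$ is symmetric and has a bounded positive density. If $w$ has independent coordinates distributed as $\zeta$, then $w\cdot x$ is distributed as $\|x\|_p\zeta$. The ratio $F_p(t/R)/F_p(t)$ lies in $(1/2,1)$ and tends to 1 as $t\to0$ or $t\to\infty$. Hence the minimum defining $\beta_p(R)$ is attained and lies in $(1/2,1)$. Both $\beta_p$ and $q$ are continuous.

We cite the following, in the gap form that its reduction establishes.

**Theorem 3** ([11, Theorem 1.1]) *For every $\epsilon>0$, it is NP-hard to distinguish samples over $\{0,1\}^n$ with $\mathrm{fit}_{\rm Mon}\ge1-\epsilon$ from those with $\mathrm{fit}_{\rm Half}\le1/2+\epsilon$.*

We may assume $|\omega-1/2|\le\epsilon$, since otherwise a constant hypothesis rules out the second case. Resetting $\omega$ to $1/2$ then changes each agreement rate by at most $\epsilon$. So for every $\eta>0$, a formula can be mapped in polynomial time to a *hard pair* $(\nu_1,\nu_0)$ of uniform distributions on multisets in $\{0,1\}^n$, with these properties:

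- if the formula is satisfiable, monomials have advantage at least $1-\eta$;
- otherwise, all four classes have advantage at most $\eta$.

## 3 MAIN RESULTS

Throughout, $R>1$, and $p\ge1$ is rational or infinite.

**Theorem 4** *On samples that are $R$-clustered in $\ell_p$ with $p<\infty$, both Mon and Rect have threshold $1/q(R^p)$. The algorithm is deterministic.*

**Theorem 5** *On samples that are $R$-clustered in $\ell_p$, Half has threshold $1+\beta_p(R)$ if $p\le2$, and threshold $2$ if $p>2$.*

**Theorem 6** *For $p\neq2$, Ball has the same threshold as Half on these samples.*

The two remaining entries of the table are standard. For $p=\infty$, the bounding box of the positive points is consistent with the sample. For $p=2$, a consistent ball $\{x:\|x\|_2^2-2a\cdot x\le\theta\}$ is found by linear programming.

Call a norm *tame* if there is a constant $\Delta$ such that every $\mathbf R^n$ has a linear map $T_n$ into some $\mathbf R^{n'}$ with $\|x\|\le\|T_nx\|_{3/4}\le\Delta\|x\|$.

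**Theorem 7** *Consider half-spaces on samples that are $R$-clustered in an arbitrary norm.*

*(a) For every $\epsilon>0$, approximation within $1+\beta_2(R)-\epsilon$ is NP-hard. In particular, so is approximation within $3/2$.*

*(b) If the norm is not tame, the threshold is $2$ for every $R$.*

*(c) If the norm is tame and $R>\Delta$, every such sample has $\mathrm{fit}_{\rm Half}\ge1/(1+\beta_{3/4}(R/\Delta))>1/2$. Given $T_n$ as a rational matrix, this rate can be reached to within $\epsilon$ in randomized polynomial time.*

For example, the trace norm of matrices falls under (b), by [2, Corollary 1.5] and [13].

**Theorem 8** *Let $0<\epsilon<1/4$. Unless P=NP, no polynomial time algorithm can decide which of the following holds for a sample, given that one does:*

- *$\mathrm{fit}_{\rm Rect}\ge1-\epsilon$, while $\mathrm{fit}_{\rm Half}$ and $\mathrm{fit}_{\rm Ball}$ are at most $1/2+\epsilon$;*
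- *$\mathrm{fit}_{\rm Rect}\le1/2+\epsilon$, while $\mathrm{fit}_{\rm Half}$ and $\mathrm{fit}_{\rm Ball}$ are at least $1-\epsilon$.*

## 4 FROM GADGETS TO HARDNESS

An *$R$-gadget* is a labeled distribution with bounded support in some $\mathbf R^d$ such that, for some $r>0$, positive points have norm at most $r$ and negative points have norm at least $Rr$. Gadgets do not depend on the input, so their size is irrelevant. We first show that they can be made finite.

**Lemma 9** *Let $\mathcal C$ be Half or Ball, let $R'>R$, and let $\eta>0$. For every $R'$-gadget $D$ there is a sample $D'$ that is an $R$-gadget and has $\mathrm{fit}_{\mathcal C}(D')\le\mathrm{fit}_{\mathcal C}(D)+\eta$.*

**Proof:** Add to each point independent noise, uniform on a tiny cube. This does not increase the fit, because $\mathcal C$ is closed under translations. Both conditional distributions now have bounded density and bounded support.

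Inside a fixed cube, the points within distance $t$ of the boundary of a convex set have volume $O(t)$, uniformly over convex sets. So rounding the points to a fine rational grid changes all agreement rates by an arbitrarily small amount. Finally, round the probabilities to rationals. The points move arbitrarily little, so the result is an $R$-gadget. ∎

**Lemma 10** *Let $\mathcal C$ be Half or Ball, and suppose that for some $R'>R$ there is an $R'$-gadget with $\mathrm{fit}_{\mathcal C}\le\alpha$. Then, for every $\epsilon>0$, it is NP-hard to distinguish $R$-clustered samples with $\mathrm{fit}_{\mathcal C}\ge1-\epsilon$ from those with $\mathrm{fit}_{\mathcal C}\le\alpha+\epsilon$.*

*The same holds for Mon and Rect, with Boolean samples, if the gadget is Boolean and the norm is $\ell_p$ with $p<\infty$. In all cases the hard samples are clustered around the origin.*

**Proof:** We may assume that the gadget is a sample, at the cost of $\eta$ in its fit and a slight decrease of $R'$. This follows from Lemma 9, or in the Boolean case from rounding probabilities.

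Take a hard pair. Draw $(z,y)$ from the gadget and then $x$ from $\nu_y$, and form the example $((z,\delta x),y)$. Here $\delta$ is a small constant divided by $n$. Since $\|(0,\delta x)\|\le\delta n$, the result is $R$-clustered. It can be listed as a sample in polynomial time.

In the Boolean case use the point $(z,\dots,z,x)$ instead, with $M$ copies of $z$. The $p$th power of its norm is at most $Mr^p+n$ for positive points and at least $M(R'r)^p$ for negative ones. So $M=O(n)$ copies suffice.

If the formula is satisfiable, a monomial in $x$ has agreement rate at least $1-\eta$, and a member of $\mathcal C$ realizes it on the sample.

Otherwise, take any $h\in\mathcal C$. For fixed $z$, the accepted $x$ form a half-space of the cube. So drawing $x$ from $\nu_0$ for positive examples as well lowers the agreement rate of $h$ by at most $\eta$. After this change, $x$ is independent of $(z,y)$. For each fixed $x$, the accepted $z$ form a member of $\mathcal C$, whose agreement rate on the gadget is at most $\alpha+\eta$. Taking $\eta=\epsilon/2$ finishes the proof. ∎

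## 5 MONOMIALS AND AXIS-ALIGNED HYPER-RECTANGLES

### 5.1 GADGET CONSTRUCTION FOR MONOMIALS

Fix $\kappa>R^p$ and write $q=q(\kappa)$. For a small $a>0$, let $b=1-(1-a)^\kappa$. Positive points have $d$ independent bits, each equal to 1 with probability $a$. Negative points are drawn in the same way with $b$ in place of $a$. Choose $\omega$ so that $\omega/(1-\omega)=\kappa q^{\kappa-1}$.

### 5.2 ANALYZING THE REDUCTION

**Lemma 11** *Every monomial has agreement rate at most $q$ on this distribution.*

**Proof:** A non-contradictory monomial $h$ with $i$ unnegated and $j$ negated literals has $\mu_1(h)=a^i(1-a)^j$ and $\mu_0(h)=b^i(1-a)^{\kappa j}$. As $b\ge a\ge a^\kappa$, we get $\mu_0(h)\ge\mu_1(h)^\kappa$. This also holds for the empty set.

The agreement rate is therefore at most $\omega s+(1-\omega)(1-s^\kappa)$, where $s=\mu_1(h)$. This function of $s$ is concave. By the choice of $\omega$, its derivative vanishes at $s=q$, where its value is $q$. ∎

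Since $b/a\to\kappa$ as $a\to0$, we may fix $a$ with $b/a>R^p$. For large $d$, Hamming weights concentrate around $ad$ and $bd$. Conditioning on this changes agreement rates arbitrarily little and gives a Boolean $R'$-gadget with $R'>R$. Applying Lemma 10, with $\kappa$ close to $R^p$, proves the hardness part of Theorem 4.

### 5.3 A MATCHING ALGORITHM

A *cut* is the empty set, or a set $\{x:x_i\le v\}$ or $\{x:x_i\ge v\}$, where $v$ is the $i$th coordinate of a sample point. Given nonnegative weights $\lambda_h$ on the cuts, let $f(x)$ be the total weight of the cuts that do not contain $x$.

**Lemma 12** *If the sample is $R$-clustered in $\ell_p$, there are weights with $f\le1$ on positive points and $f\ge R^p$ on negative points.*

**Proof:** We represent $\|x-c\|_p^p/r^p$ on the sample. It is a sum of the nonnegative monotone functions $(x_i-c_i)_+^p/r^p$ and $(c_i-x_i)_+^p/r^p$. If $v_1<\dots<v_s$ are the values of $x_i$ in the sample, a nonnegative nondecreasing $g$ satisfies
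$$g(x_i)=g(v_1)+\sum_{l<s}\big(g(v_{l+1})-g(v_l)\big)\,\mathbf 1[x_i>v_l].$$
All coefficients are nonnegative, and the constant is assigned to the empty cut. Nonincreasing functions are symmetric. ∎

Fix a rational $\kappa\le R^p$ close to $R^p$, and put $q=q(\kappa)$. By linear programming, find weights with $f\le1$ on positive points and $f\ge\kappa$ on negative points. Choose each cut $h$ independently with probability $1-q^{\lambda_h}$, and intersect the chosen cuts. On the sample, the result coincides with a rectangle, or with a monomial if the sample is Boolean.

A point $x$ survives with probability $q^{f(x)}$. This is at least $q$ for a positive point, and at most $q^\kappa=1-q$ for a negative point. So the expected agreement rate is at least $q$. Round the probabilities to polynomial precision and apply the method of conditional expectations. This completes the proof of Theorem 4.

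## 6 BALLS AND HALF-SPACES

### 6.1 AN ALGORITHM FOR HALF-SPACES

Draw $w$ with independent $p$-stable coordinates. Output the best of the sets $\{x:w\cdot x\le\theta\}$, including the empty one. It is found by sorting.

**Lemma 13** *For $0<p\le2$, on a sample that is $R$-clustered in $\ell_p$, the expected agreement rate is at least $1/(1+\beta)$, where $\beta=\beta_p(R)$.*

**Proof:** If $\omega\le\beta(1-\omega)$, the empty set has agreement rate $1-\omega\ge1/(1+\beta)$.

Otherwise, let $t$ attain the minimum defining $\beta$, and put $a=F_p(t)$. Then $(1+\beta)a=F_p(t)+F_p(t/R)\ge1$. With $\theta=w\cdot c+tr$, each positive point is accepted with probability at least $a$, and each negative point with probability at most $\beta a$. The expected agreement rate is at least
$$1-\omega+a\big(\omega-\beta(1-\omega)\big)\ \ge\ 1-\omega+\frac{\omega-\beta(1-\omega)}{1+\beta}\ =\ \frac1{1+\beta}.\qquad∎$$

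It suffices to sample the coordinates of $w$ to within $(\epsilon/n)^{O(1)}$. The error in $w\cdot(x-c)$ is then a tiny multiple of $\|x-c\|_p$, and $\zeta$ has bounded density. By Markov's inequality, the best of $O(1/\epsilon)$ trials is within $\epsilon$ of the bound with high probability.

### 6.2 GADGET CONSTRUCTION FOR $p\le2$

We need a random vector close to the unit sphere on which every linear functional, however chosen, behaves like a mixture of stable projections. We obtain one by making the sparsity of the vector log-uniform.

Let $U$ be uniform on $[L,2L]$. Given $U$, let $K$ be Poisson with mean $e^U$. With independent uniform signs $\sigma_i$ and uniform indices $J_i\in[d]$, put
$$Z=e^{-U/p}\sum_{i=1}^K\sigma_ie_{J_i}.$$
Positive points are distributed as $Z$, and negative points as $RZ$.

### 6.3 ANALYSIS OF THE HALF-SPACE REDUCTION

**Lemma 14** *For every $w\in\mathbf R^d$ there is a random variable $G\ge0$ such that, for all $t\ne0$,*
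$$\Big|\mathbf E e^{it\,w\cdot Z}-\mathbf E e^{-G|t|^p}\Big|\le\frac{p\,\big|\ln|t|\big|}{L}.$$

**Proof:** Let $Q(s)=\frac1d\sum_j(1-\cos(sw_j))$ and $g(u)=e^uQ(e^{-u/p})\ge0$. The compound Poisson formula gives
$$\mathbf E\big[e^{it\,w\cdot Z}\,\big|\,U=u\big]=\exp\!\big(-e^uQ(|t|e^{-u/p})\big)=\exp\!\big(-|t|^p\,g(u-p\ln|t|)\big).$$
The variables $U$ and $U-p\ln|t|$ have total variation distance at most $p\,|\ln|t||/L$. The function $u\mapsto e^{-|t|^pg(u)}$ takes values in $[0,1]$. So $G=g(U)$ works. ∎

**Lemma 15** *Let $\lambda>1$, $\eta>0$ and $\beta=\beta_p(\lambda^2R)$. If $L$ is large enough, then for every $d$ and every half-space $H\subseteq\mathbf R^d$,*
$$\Pr[RZ\in H]\ge\beta\Pr[Z\in H]-\eta.$$

**Proof:** Write $H=\{x:w\cdot x\le\theta\}$ and $W=w\cdot Z$. If $\theta\le0$, then $W\le\theta$ implies $RW\le\theta$, and we are done. Otherwise, scale so that $\theta=1$. Let $W'=G^{1/p}\zeta$, with $G$ from Lemma 14 and $\zeta$ independent of it. The characteristic function of $W'$ is $\mathbf Ee^{-G|t|^p}$.

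For a smooth compactly supported $f$, Fourier inversion and Lemma 14 give
$$|\mathbf Ef(W)-\mathbf Ef(W')|\le\frac{p}{2\pi L}\int|\hat f(t)|\,\big|\ln|t|\big|\,dt.$$
The integral is finite and does not depend on $w$ or $d$. Apply this to one function lying between the indicators of $[-1,1]$ and $[-\lambda,\lambda]$. Apply it to another lying between the indicators of $[-\frac1{\lambda R},\frac1{\lambda R}]$ and $[-\frac1R,\frac1R]$.

A symmetric variable $X$ satisfies $\Pr[X\le s]=(1+\Pr[|X|\le s])/2$ for $s>0$. As $W$ and $W'$ are symmetric, for large $L$ we get
$$\Pr[W\le1]\le\Pr[W'\le\lambda]+\frac\eta2,\qquad \Pr\Big[W\le\frac1R\Big]\ge\Pr\Big[W'\le\frac1{\lambda R}\Big]-\frac\eta2.$$
Finally, $\Pr[W'\le1/(\lambda R)]\ge\beta\Pr[W'\le\lambda]$. Conditionally on $G>0$ this is the definition of $\beta$, and conditionally on $G=0$ both probabilities are 1. ∎

Set $\omega=\beta/(1+\beta)$. Every half-space then has agreement rate
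$$\frac{1+\beta\mu_1(H)-\mu_0(H)}{1+\beta}\le\frac1{1+\beta}+\eta.$$

Take $L$ large, and then $d$ large. With probability at least $1-\eta$, the indices $J_i$ are distinct and $\|Z\|_p^p=Ke^{-U}$ lies in $[\lambda^{-p},\lambda^p]$. Conditioning on this event gives an $(R/\lambda^2)$-gadget with fit at most $1/(1+\beta_p(\lambda^2R))+2\eta$.

Run this construction with a gap slightly above the desired one, and with $\lambda$ close to 1. By continuity of $\beta_p$, Lemma 10 and Lemma 13, Theorem 5 follows for $p\le2$.

### 6.4 THE CASE $p>2$

Let $N$ be the sum of $k$ independent vectors in $\{-1,1\}^d$, each having 4-wise independent uniform coordinates. For fixed $k$, one can take $N$ uniform on an efficiently listable multiset of size polynomial in $d$ [1].

**Lemma 16** *Let $Y$ be independent of $N$, with $\mathbf E(w\cdot Y)^2\le\gamma\|w\|_2^2$ for all $w$. Then every half-space $H$ satisfies*
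$$\big|\Pr[N+Y\in H]-\Pr[N\in H]\big|\le\gamma+5/\sqrt k.$$

**Proof:** Let $w$ be a unit normal of $H$. Each of the $k$ summands of $w\cdot N$ has mean 0, variance 1 and fourth moment at most 3. By the Berry–Esseen theorem, $w\cdot N$ falls in any interval of length 1 with probability at most
$$\frac1{\sqrt{2\pi k}}+\frac{2\cdot3^{3/4}}{\sqrt k}\le\frac5{\sqrt k}.$$
With probability at least $1-\gamma$ we have $|w\cdot Y|\le1$. For such a $Y$, adding it changes membership in $H$ only if $w\cdot N$ lies in one such interval. ∎

Let $\omega=1/2$. Take $N$ for positive points, and $N+Te_J$ for negative points, where $J$ is uniform in $[d]$ and $T=(R+2)kd^{1/p}$. As $\|N\|_p\le kd^{1/p}$, this is an $(R+1)$-gadget.

Lemma 16 applies with $\gamma=T^2/d$, which tends to 0 as $d\to\infty$ because $p>2$. Choosing $k$ and then $d$ large brings the fit arbitrarily close to $1/2$. Lemma 10 completes the proof of Theorem 5.

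### 6.5 ANALYSIS OF THE BALLS REDUCTION

Two extra coordinates of noise suffice to make balls no more powerful than half-spaces.

**Lemma 17** *For every $\eta>0$ there is a random vector $V$, uniform on a finite rational grid in $[0,1]^2$, with the following property. Suppose that all points of $D$ satisfy $\|z\|_2^2\le\eta\Lambda^2$. Then appending an independent copy of $\Lambda V$ to the points gives a distribution $D'$ with $\mathrm{fit}_{\rm Ball}(D')\le\mathrm{fit}_{\rm Half}(D)+4\eta$.*

**Proof:** A set $\{v:s<\|v-b\|_2^2\le s+\eta\}$ has area at most $\pi\eta$, whatever $b$ and $s$ are. A circle meets $O(m)$ cells of an $m\times m$ grid. So, on a fine enough grid, $V$ lands in any such set with probability at most $4\eta$.

A ball accepts $(z,\Lambda V)$ when
$$\|z\|_2^2-2a\cdot z+\Lambda^2\|V-b\|_2^2\le\theta,$$
for some $a,b,\theta$. For fixed $z$, deleting the term $\|z\|_2^2$ changes the outcome only if $V$ lies in a set of the form above. After the deletion, each fixed $V$ gives a half-space in $z$. ∎

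Start with a half-space gadget from Section 6.3 or 6.4, scaled so that $r=1$. We append the noise while changing $\ell_p$ norms arbitrarily little.

- If $p<2$, choose $\Lambda$ small and replace $z$ by $M^{-1/p}(z,\dots,z)$, with $M$ copies. This preserves $\ell_p$ norms and the half-space fit, and multiplies Euclidean norms by $M^{1/2-1/p}$. Lemma 17 applies once $M$ is large.
- If $p>2$, choose $\Lambda$ large enough for Lemma 17, and then replace $\Lambda V$ by $M^{-1/2}(\Lambda V,\dots,\Lambda V)$. This is a Euclidean isometry, so it preserves the fit of balls. The new block has $\ell_p$ norm at most $2\Lambda M^{1/p-1/2}$, which tends to 0.

Lemma 10 now gives the hardness part of Theorem 6. For the algorithm, replace the half-space found earlier by a ball.

### 6.6 OTHER NORMS

Part (c) of Theorem 7 is Lemma 13, applied to the image of the sample under $T_n$. That image is $(R/\Delta)$-clustered in $\ell_{3/4}$, and half-spaces pull back to half-spaces.

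For part (a), Dvoretzky's theorem [8] provides, for every $d$ and $\lambda>1$, a linear map $T$ from $\mathbf R^d$ into our space with $\|z\|_2\le\|Tz\|\le\lambda\|z\|_2$. Apply $T$ to the Euclidean gadget of Section 6.3. The gap shrinks by a factor of at most $\lambda$, and the half-space fit does not grow. Now use Lemma 10.

For part (b) we need sketches. A *sketch* of size $s$ and approximation $A$ is a random map from a normed space to $\{0,1\}^s$, using shared randomness, with the following property. From the images of $x$ and $x'$, one can distinguish $\|x-x'\|\le1/2$ from $\|x-x'\|>A/2$ with probability at least $0.9$.

**Theorem 18** ([2, Theorem 1.2], with $\varepsilon=1/4$) *A finite-dimensional normed space with a sketch of size $s$ and approximation $A$ embeds linearly in $\ell_{3/4}$ with distortion $O(sA)$.*

**Lemma 19** *Suppose that, for some $R>1$ and $\delta>0$, every $R$-gadget has $\mathrm{fit}_{\rm Half}>1/2+\delta$. Then every $(\mathbf R^n,\|\cdot\|)$ has a sketch of size $O(\delta^{-2})$ and approximation $4R+1$.*

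**Proof:** We first reduce to finitely many differences. Round points to a cubic lattice, moving each by at most $1/4$ in norm. It remains to distinguish distance at most 1 from distance at least $2R$.

Partition space into randomly shifted cubes, so large that two points at distance at most 1 are separated with probability at most $0.01$. Store a 7-bit random hash of the cube, and answer "far" if the hashes differ. Points in the same cube have their difference in a fixed finite set. So it suffices to distinguish $x-x'\in P$ from $x-x'\in P'$ with probability $0.99$, where $P$ is a finite set of vectors of norm at most 1, and $P'$ is a finite set of vectors of norm at least $2R$.

Let $\tau$ be uniform on $[1,2]$, and put
$$\chi(t)=\Pr[|t|\le\tau]=2\big(1-|t|/2\big)_+-\big(1-|t|\big)_+ .$$
Take any distributions $\mu_1$ on $P$ and $\mu_0$ on $P'$. For a uniform label $y$, draw $v\sim\mu_y$ and a uniform sign $\sigma$, and use the point $\sigma v/\tau$. This is an $R$-gadget, so some half-space $\{x:w\cdot x\le\theta\}$ has advantage above $2\delta$ on it.

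Scale so that $\theta\in\{1,-1,0\}$. Given $v$, the acceptance probability in these three cases is
$$\frac{1+\chi(w\cdot v)}2,\qquad\frac{1-\chi(w\cdot v)}2,\qquad\frac{1+\mathbf 1[w\cdot v=0]}2 .$$
As $P\cup P'$ is finite, the third case becomes the first when $w$ is multiplied by a large number. So there are a vector $w$ and a sign $s$ with
$$s\big(\mathbf E_{\mu_1}\chi(w\cdot v)-\mathbf E_{\mu_0}\chi(w\cdot v)\big)>4\delta.$$

Consider the game in which one player picks $(v,v')\in P\times P'$, the other picks $(s,w)$, and the payoff is $s(\chi(w\cdot v)-\chi(w\cdot v'))$. Restrict the second player to a finite $\delta$-net of payoff vectors and apply the minimax theorem. We get a distribution on pairs $(s,w)$ such that $\Gamma(v)=\mathbf E[s\chi(w\cdot v)]$ satisfies
$$\min_P\Gamma\ge\max_{P'}\Gamma+3\delta.$$

It remains to estimate $\Gamma(x-x')$. Draw $(s,w)$ from this distribution. For $j=1,2$, draw $u_j$ uniformly from $[0,1)$ and a random function $b_j:\mathbf Z\to\{-1,1\}$. A point $x$ stores the two signs $b_j(\lfloor w\cdot x/j+u_j\rfloor)$.

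Let $\Pi_j$ be the product of the $j$th signs of $x$ and $x'$. Given $w$, its mean is $(1-|w\cdot(x-x')|/j)_+$. Hence $s(2\Pi_2-\Pi_1)$ has mean $\Gamma(x-x')$ and absolute value at most 3. So $O(\delta^{-2})$ repetitions suffice. ∎

By Theorem 18, the hypothesis of Lemma 19 makes the norm tame. (On a finite-dimensional subspace, $\ell_{3/4}$ can be truncated to finitely many coordinates at a constant cost in distortion.) So a norm that is not tame has, for every $R$, gadgets with fit arbitrarily close to $1/2$. Lemma 10 proves part (b), and with it Theorem 7.

## 7 COMPUTATIONAL ASPECTS OF MODEL SELECTION

We first return to the promises of [5]. Claim 24 there requires that a unit ball separate the sample. It also requires that all negative points be at distance at least $1+c$ from the center of *every* unit ball containing the positive points. Corollaries 27 and 28 there use $c=\sqrt2-1$.

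**Corollary 20** *On samples satisfying this condition with $c=\sqrt2-1$, Rect has threshold $(1+\sqrt5)/2$, and Half (open or closed) has threshold $1+\beta_2(\sqrt2)\approx1.904$. On samples separable by a rectangle, Ball has threshold $2$.*

**Proof:** Samples satisfying the condition are $\sqrt2$-clustered in $\ell_2$, so our algorithms apply, and $1/q(2)=(1+\sqrt5)/2$.

For hardness, take our samples with $R$ slightly above $\sqrt2$. Rescale them so that the positive points lie in the unit ball around the origin and the negative points have norm at least $\sqrt2$. Repeat every example many times, and add the two positive points $\pm e_1$. The fit changes negligibly, and now only one unit ball contains all positive points.

The last statement follows from Theorem 6 with $p=\infty$. ∎

It is observed in [5] that estimating the fit of each class is hard, and this is offered as evidence that choosing a class is hard. Choosing could still be easier than estimating, since it needs only a comparison. We rule this out by controlling the fits independently.

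**Lemma 21** *For every $\epsilon>0$, two formulas $\varphi,\psi$ can be mapped in polynomial time to a sample such that:*

- *$\mathrm{fit}_{\rm Rect}$ is at least $1-\epsilon$ if $\varphi$ is satisfiable, and at most $1/2+\epsilon$ otherwise;*
- *$\mathrm{fit}_{\rm Half}$ and $\mathrm{fit}_{\rm Ball}$ are at least $1-\epsilon$ if $\psi$ is satisfiable, and at most $1/2+\epsilon$ otherwise.*

**Proof:** The label $y$ is uniform. The point consists of two blocks that are independent given $y$. Let $\eta$ be a small multiple of $\epsilon$.

*The first block is useful only to rectangles.* Take a hard pair for $\varphi$ and draw $x\sim\nu_y$. By appending the complement of every bit, we may assume that the good monomial, if there is one, has only negated literals. Let $N$ be as in Section 6.4, with coordinates indexed by $[n]\times[d]$. Let $J$ be uniform in $[d]$, and form
$$N+Y,\qquad Y=(2k+1)\sum_ix_i\,e_{(i,J)}.$$
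Then append $\Lambda V$ as in Lemma 17, with $\Lambda$ polynomially large.

We have $x_i=0$ exactly when all coordinates in row $i$ are at most $k$. So the good monomial is realized by a rectangle. Conversely, for fixed $N,J,V$, a rectangle is a monomial in $x$. Hence rectangles have advantage at least $1-\eta$ if $\varphi$ is satisfiable, and at most $\eta$ otherwise.

By Cauchy–Schwarz, under either label,
$$\mathbf E(w\cdot Y)^2\le(2k+1)^2\,\frac nd\,\|w\|_2^2.$$
Choose a large constant $k$ and then $d=O(n)$ large enough. Lemmas 16 and 17 show that half-spaces and balls have advantage $O(\eta)$ on this block, whatever $\varphi$ is.

*The second block is useful only to half-spaces and balls.* Take a hard pair for $\psi$, draw $x$ according to $y$, and form
$$(x_1+t,\dots,x_n+t,\ t),$$
with $t$ uniform in $\{1,\dots,\lceil2/\eta\rceil\}$. Since $x$ is a linear function of this block, the good monomial is realized by a half-space. For fixed $t$, half-spaces and balls are half-spaces in $x$. So both classes have advantage at least $1-\eta$ if $\psi$ is satisfiable, and at most $\eta$ otherwise.

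A rectangle accepts an interval of values of $t$. The endpoints of that interval move by at most 1 as $x$ ranges over the cube. So rectangles have advantage at most $\eta$, whatever $\psi$ is.

*Combining the blocks.* The advantage of a class on the whole sample is at least its advantage on either block. It is at most the sum of the two, as one sees by switching the blocks from label 1 to label 0 one at a time. The sample has polynomial size. ∎

**Proof of Theorem 8:** Suppose the algorithm exists, and cut it off at its polynomial time bound on all inputs. By Lemma 21, given two formulas of which exactly one is satisfiable, we can identify that one.

Given any formula, apply this procedure to the two restrictions of its first variable. Keep the one selected, choosing arbitrarily if there is no answer, and repeat. If the current formula is satisfiable, so is the restriction kept: either both restrictions are satisfiable, or the promise holds. Evaluating the final assignment therefore decides satisfiability. ∎

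Every class has fit at least $1/2$, so an arbitrary choice of class loses a factor of at most 2. By Theorem 8, unless P=NP, no efficient rule for choosing between rectangles and half-spaces guarantees a smaller constant.

## 8 CONCLUSION

We have found the exact approximability of maximum agreement on $\ell_p$-clustered samples for the classes studied in [5]. In each case, the best efficient algorithm reaches the agreement rate that the geometry of the cluster guarantees, and exceeding that rate is NP-hard.

Our lower bounds need the dimension to grow while $R$ and $\epsilon$ stay fixed, and we have not studied the lower order terms. For tame norms other than the $\ell_p$ norms, Theorem 7 bounds the half-space threshold but does not determine it. It would be interesting to know whether, for every efficiently computable norm, the worst-case agreement rate can be reached in polynomial time without being given an embedding.
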